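\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Val}{\operatorname{Val}}

\title{From mean field type control to mean field games:\\ open-loop equilibria under a monitoring major agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
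We study a system of one major agent and $N$ selfish minor agents with smooth control-affine dynamics. The minor agents use open-loop controls and pay quadratic costs. The leader steers the major agent, knows the initial states, sees the minor agents' controls only through white noise of bounded intensity $\eps_N$, and can impose one bounded penalty, the same for everybody. We describe the limits of exact Nash equilibria as $N\to\infty$ without assuming concavity or uniqueness. If $\eps_N=O(N^{-1/2})$, every distribution of controls with bounded support is a limit, so the leader faces a mean field type control problem. If $\eps_N\sqrt{\log N}\to\infty$, the limits are exactly the mean field game equilibria. Other models lie between these two. For $N^{-1/2}\ll\eps_N=O(N^{-1/4})$, the limits are exactly the boundedly supported distributions of Pontryagin extremals. For $N^{-1/4}\ll\eps_N=O(N^{-1/6})$, they are exactly those that also satisfy the Jacobi condition. We find the sharp constants of the first two transitions when the limiting control of the major agent is deterministic and the penalty bound exceeds twice the agents' regret. An example has a transition at every level $N^{-1/(2s)}$, $s=1,2,\dots$

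\medskip\noindent\textbf{MSC:} 49N80, 91A16, 91A65, 91B43.
\end{abstract}

\section{Introduction}

A large controlled population has two standard limiting models. In mean field type control, one decision maker prescribes the controls of all agents. In a mean field game \cite{HMC,LL}, each agent uses an individually optimal control. Both models have versions with a major agent \cite{FPR,BCY}.

Our starting point is the paper of Averboukh \cite{Av}. There the minor agents act through a distribution of open-loop controls, and the controls of the major and minor agents enter the dynamics additively. The motion is shown to be stable, which yields a solution of a Stackelberg game. The model takes for granted that the minor agents obey the chosen distribution. We ask when this is justified. Which distributions of controls can a leader who operates the major agent obtain from a large finite population of selfish agents?

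A major agent acts on everybody at once. Accordingly, we give the leader no individual payments, only the control of the major agent and one bounded common penalty. The leader observes the control of each minor agent in white noise of intensity $\eps_N$. For smooth control-affine dynamics, quadratic costs and open-loop minor agents, the limits of exact equilibria are the following distributions with bounded support.

\begin{center}
\begin{tabular}{ll}
\hline
noise & controls charged by the distribution\\
\hline
$\eps_N=O(N^{-1/2})$ & arbitrary (mean field type control)\\
$N^{-1/2}\ll\eps_N=O(N^{-1/4})$ & Pontryagin extremals\\
$N^{-1/4}\ll\eps_N=O(N^{-1/6})$ & extremals satisfying the Jacobi condition\\
$(\log N)^{-1/2}\ll\eps_N=O(1)$ & optimal (mean field game)\\
\hline
\end{tabular}
\end{center}

Each line is an equality of sets. Between the last two lines we obtain inner and outer bounds in terms of local optimality, and we show that infinitely many further transitions can occur.

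The second line bears on the classical method for Stackelberg games, which replaces the follower's problem by its Pontryagin system \cite{SC,BCS,HH}. Without concavity this is only a relaxation and may give a wrong answer \cite{Mir}. Our result shows that the relaxed problem is itself the exact limit of finite games.

Let us describe the closest earlier work. For fixed data, approximate Nash equilibria converge to mean field game solutions \cite{Lac}. The principal--agent version of this model was introduced in \cite{EMP}. Djete \cite{Dj} proved its convergence for approximate equilibria and a fixed nondegenerate noise. Exact equilibria are more delicate, since a mean field equilibrium need not be their limit \cite{NST}. Common penalties go back to Holmstr\"om \cite{Hol}, and penalties triggered by Gaussian tails to Mirrlees \cite{Mir}. Fudenberg, Levine and Pesendorfer \cite{FLP} and Al-Najjar and Smorodinsky \cite{AS} showed that noise makes most agents negligible, the average influence on a common decision being $O(N^{-1/2})$. Sugaya and Wolitzky \cite{SW} relate the possibility of cooperation to the size of the population and the precision of monitoring. Incentive Stackelberg games with many followers are studied in \cite{SBB}. To our knowledge, the intermediate limits above have not been identified before.

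Our necessary conditions extend the influence bound of \cite{FLP,AS} to arbitrary feedback of the major agent on the noisy observations. The extension rests on a Lipschitz form of the stability theorem of \cite{Av}, where the additive structure of the dynamics is used. For the converse, we design an incentive for one agent. A stopped martingale then delivers it exactly to all agents through a single penalty.

The plan is as follows. Sections~\ref{s:not} and~\ref{s:model} introduce the notation and the game, and Section~\ref{s:main} states the results. Section~\ref{s:stab} contains the stability estimates. Necessary conditions are derived in Section~\ref{s:nec}, and equilibria are constructed in Section~\ref{s:con}. Section~\ref{s:crit} treats the critical noise levels. Section~\ref{s:val} gives the limit of the Stackelberg values and the example. Two probabilistic lemmas are proved in the appendices.

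\section{General notation}\label{s:not}

\begin{itemize}
\item $\mathcal P(X)$ is the set of Borel probabilities on $X$ with the narrow topology. The total variation norm is $\|\cdot\|_{TV}$, and $\osc w=\sup w-\inf w$.
\item $\U=L^2([0,T];\R^k)$. Its closed ball $\U_R$ of radius $R$ carries the weak topology and is a metric compact. The symbols $\nabla$ and $\nabla^2$ applied to payoffs denote Fr\'echet derivatives in $u\in\U$.
\item $m_0\in\mathcal P(\R^d)$ has compact support $K$. We put $\Theta_R=K\times\U_R$ and write $\theta=(x_0,u)$ for its points.
\item $V\subset\R^l$ is convex and compact. The set $\V$ of measurable functions $v:[0,T]\to V$ is compact in the metric
\[\dd(v,v')=\max_{t}\Big|\int_0^t(v-v')\Big|.\]
The primitives of such functions are uniformly Lipschitz. Hence $\V$ is covered by $e^{C/\eta}$ balls of radius $\eta$ \cite[Theorem 2.7.1]{VW}.
\item $B_+$ is the positive part of a self-adjoint operator $B$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
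\item In a Euclidean space $S$, $\xi$ is a standard Gaussian vector. For $w:S\to\R$ we put
\[\HH w(z)=\E w(z+\xi)-\E w(\xi).\]
\item $a_N\ll b_N$ means $a_N/b_N\to0$. Constants $C$ may change from line to line and never depend on $N$.
\end{itemize}

\section{System with a major agent and selfish minor agents}\label{s:model}

A minor agent and the major agent move according to
\begin{align}
\dot x&=f_I(x,\bar m,y)u+f_{II}(x,\bar m,y)v, & x(0)&=x_0\in\R^d,\label{minor}\\
\dot y&=g(\bar m,y)v, & y(0)&=y_0\in\R^{d'}.\label{major}
\end{align}
Here $m(t)$ is the distribution of the minor agents and $\bar m(t)=\int\Phi\,dm(t)$, where $\Phi$ maps $\R^d$ into a separable Hilbert space. The terminal payoff of a minor agent is $\sigma_F(x,\bar m,y)$, and that of the leader is $\sigma_L(m,y)$. Throughout the paper we assume that
\begin{itemize}
\item $\Phi,f_I,f_{II},g,\sigma_F$ are smooth and bounded, with bounded derivatives of each order;
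\item $\sigma_L$ is bounded and continuous on $\mathcal P(\R^d)\times\R^{d'}$;
\item the noise levels $\eps_N>0$ form a bounded sequence.
\end{itemize}
Drifts are included by taking $V\subset\{v_1=1\}$. Time and running payoffs are included by adding coordinates. Convolution with a Schwartz kernel is included by taking $\Phi(x)=e^{-i\langle x,\cdot\rangle}$ in a weighted $L^2$ space.

\begin{definition}
Let $\alpha\in\mathcal P(\Theta_R)$ and $v\in\V$. A pair $(m(\cdot),y(\cdot))$ is a \emph{motion} if $y$ solves \eqref{major} and $m(t)$ is the image of $\alpha$ under $\theta\mapsto X_\theta(t)$. Here $X_\theta$ is the solution of \eqref{minor} for $\theta=(x_0,u)$.
\end{definition}

This is the notion of motion used in \cite{Av}. By Lemma~\ref{l:stab} below, the motion exists and is unique. For $\theta\in K\times\U$ set
\begin{gather*}
G(\theta;\alpha,v)=\sigma_F(X_\theta(T),\bar m(T),y(T)),\qquad j(\theta;\alpha,v)=G(\theta;\alpha,v)-\tfrac12\|u\|^2,\\
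\Sigma_L(\alpha,v)=\sigma_L(m(T),y(T)).
\end{gather*}

The game with $N$ minor agents and penalty bound $D\ge0$ is played as follows. All the primitive random variables are independent.
\begin{itemize}
\item Agent $i$ has an initial state $x_{0,i}$ with law $m_0$ and a label $\omega_i$ uniform on $[0,1]$. Both are known only to this agent and to the leader. Labels allow the leader to give different instructions to agents with equal states.
\item Agent $i$ chooses $u_i\in\U$ as a Borel function of $(x_{0,i},\omega_i)$ and of a private random variable. We put $\theta_i=(x_{0,i},u_i)$ and $\alpha^N=\frac1N\sum_i\delta_{\theta_i}$.
\item The leader observes
\[Z_i(t)=\int_0^tu_i+\eps_NW_i(t),\qquad i=1,\dots,N,\]
where the $W_i$ are standard Brownian motions. There are no other observations. In particular, the current states are not observed directly.
\item The leader announces a strategy in advance. It is a Borel map from $(x_{0,i},\omega_i,Z_i)_{i\le N}$ and a private random variable to a pair $(v,\Pi)\in\V\times[0,D]$, with $v$ nonanticipative in the $Z_i$.
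\item The system follows the motion generated by $(\alpha^N,v)$. Agent $i$ receives $j(\theta_i;\alpha^N,v)-\Pi$, and the leader receives $\Sigma_L(\alpha^N,v)$.
\end{itemize}
One can view $\Pi$ as a coordinate of the major agent that moves after the minor agents have finished. By randomizing, the leader can take $\Pi\in\{0,D\}$, so the penalty amounts to one public yes-or-no decision.

\begin{definition}
Fix a strategy of the leader. The strategies of the minor agents form a \emph{$\delta$-equilibrium} if, for each $i$, almost surely $u_i$ maximizes over $\U$, up to $\delta$, the expected payoff of agent $i$ given $(x_{0,i},\omega_i)$. The equilibrium is \emph{exact} if $\delta=0$. Its \emph{outcome} is the pair $(\E\alpha^N,\operatorname{Law}(v))$.
\end{definition}

Comparison with the zero control gives
\begin{equation}\label{bound}
\|u_i\|^2\le2(\osc\sigma_F+D+\delta).
\end{equation}
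So, for fixed $D$ and bounded $\delta$, all outcomes lie in one compact set $\mathcal P(\Theta_R)\times\mathcal P(\V)$. Since the $\theta_i$ are independent, convergence of the outcomes to $(\alpha,\rho)$ implies
\begin{equation}\label{conv}
\operatorname{Law}(\alpha^N,v)\to\delta_\alpha\otimes\rho .
\end{equation}

\begin{definition}
A pair $(\alpha,\rho)$ belongs to $\mathcal L_D$ if, for all large $N$, there are a strategy of the leader with penalty bound $D$ and an exact equilibrium such that the outcomes converge to $(\alpha,\rho)$. We put $\mathcal L=\bigcup_{D}\mathcal L_D$.
\end{definition}

\section{Main result}\label{s:main}

Let $\mathcal S_0$ be the set of pairs $(\alpha,\rho)$ such that $\rho\in\mathcal P(\V)$, $\alpha\in\mathcal P(\Theta_R)$ for some $R$, and the first marginal of $\alpha$ is $m_0$. Such a pair determines the payoff of a negligible agent and the \emph{regret}:
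\[J(\theta)=\int j(\theta;\alpha,v)\rho(dv),\qquad M=\sup_{\theta\in\supp\alpha}\ \sup_{h\in\U}\,[J(x_0,u+h)-J(x_0,u)]<\infty.\]
We define subsets of $\mathcal S_0$ by imposing the following conditions at every $\theta\in\supp\alpha$:
\begin{itemize}
\item $\mathcal S_1$: $\nabla J(\theta)=0$;
\item $\mathcal S_2$: $\nabla J(\theta)=0$ and $\nabla^2J(\theta)\le0$;
\item $\mathcal O_r$, for $r\in[0,\infty]$: $J(x_0,u+h)\le J(x_0,u)$ whenever $\|h\|\le r$.
\end{itemize}
For $\rho=\delta_v$, the equation $\nabla J=0$ says that $u$ equals $f_I^\top$ times the costate, which is the Pontryagin maximum principle. The inequality $\nabla^2J\le0$ is the Jacobi condition, stated in terms of the second variation. The set $\mathcal O_\infty$ consists of the mean field game equilibria that respond to a possibly randomized control of the major agent.

\begin{theorem}\label{t:main}
Put $r_N=\eps_N\sqrt{2\log N}$.
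\begin{enumerate}
\item[(i)] If $\eps_N=O(N^{-1/2})$, then $\mathcal L=\mathcal S_0$.
\item[(ii)] If $N^{-1/2}\ll\eps_N=O(N^{-1/4})$, then $\mathcal L=\mathcal S_1$.
\item[(iii)] If $N^{-1/4}\ll\eps_N=O(N^{-1/6})$, then $\mathcal L=\mathcal S_2$.
\item[(iv)] If $N^{-1/4}\ll\eps_N$ and $r_N\to r\in[0,\infty)$, then $\bigcup_{r'>r}\mathcal O_{r'}\subset\mathcal L\subset\mathcal S_2\cap\mathcal O_r$.
\item[(v)] If $r_N\to\infty$, then $\mathcal L=\mathcal L_D=\mathcal O_\infty$ for every $D>0$.
\end{enumerate}
The upper bounds on $\mathcal L$ also hold for limits along subsequences and for $O(N^{-1/2})$-equilibria with a fixed penalty bound.
\end{theorem}

If a pair from $\mathcal S_1$ has $\nabla^2J\le-cI$ on $\supp\alpha$ with $c>0$, Taylor's formula puts it in some $\mathcal O_{r'}$ with $r'>0$. Thus, for $r=0$, statement (iv) leaves undecided only the pairs whose second variation is not uniformly negative. Proposition~\ref{p:ex} shows that such pairs can have thresholds of their own.

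The next theorem resolves the first two transitions for a fixed penalty bound. Set
\[\Delta_1^2=\int\|\nabla J\|^2d\alpha,\qquad \Delta_2^2=\frac12\int\|(\nabla^2J)_+\|_{HS}^2\,d\alpha .\]

\begin{theorem}\label{t:crit}
Let $s\in\{1,2\}$ and $\eps_N^s\sqrt N\to\kappa\in(0,\infty)$. Let $(\alpha,\delta_{v_0})\in\mathcal S_{s-1}$ have regret $M<D/2$. This pair belongs to $\mathcal L_D$ if $\kappa\Delta_s<D/\sqrt{2\pi}$, and does not belong to $\mathcal L_D$ if $\kappa\Delta_s>D/\sqrt{2\pi}$.
\end{theorem}

\section{Stability of the motion}\label{s:stab}

\begin{lemma}\label{l:stab}
The motion exists and is unique. For each $R$, the following holds on $\Theta_R\times\mathcal P(\Theta_R)\times\V$, with constants depending on $R$.
\begin{enumerate}
\item[(a)] $G$ and $\Sigma_L$ are continuous, and
\[|G(\theta;\alpha,v)-G(\theta;\alpha',v')|\le C(\|\alpha-\alpha'\|_{TV}+\dd(v,v')).\]
\item[(b)] The derivatives of $G$ in $u$ up to order three are bounded. For fixed $h,h'$, the functions $\langle\nabla G,h\rangle$ and $\langle\nabla^2G\,h,h'\rangle$ are continuous. For each $\eta>0$ there is an orthogonal projection $P$ of finite rank such that $\|(I-P)\nabla^2G\|\le\eta$ everywhere.
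\item[(c)] Let $\theta_2,\dots,\theta_N$ be independent with law $\alpha$, and put
\[G_N(\theta;\alpha,v)=\E\,G\Big(\theta;\frac1N\Big(\delta_\theta+\sum_{i\ge2}\delta_{\theta_i}\Big),v\Big).\]
Then $G_N-G$ and its first two derivatives in $u$ are bounded by $C/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We replace $\alpha$ by a signed measure $\mu$ on $\Theta_R$ and add a tagged agent with initial state in $K$, control $u_*$ and weight $\tau$. Assume $\|\mu\|_{TV}<2$, $\|u_*\|<R+1$ and $|\tau|<2$. The unknown is
\[\mathbf x=(X,x_*,y)\in\mathbb X=C(\Theta_R\times[0,T];\R^d)\times C([0,T];\R^d)\times C([0,T];\R^{d'}),\]
and now
\[\bar m(t)=\int\Phi(X_\theta(t))\mu(d\theta)+\tau\Phi(x_*(t)).\]
Write the equations in the integral form $\mathbf x=\mathcal T(\mathbf x)$. If $F_n\to F$ uniformly and $u_n\to u$ weakly, then $\int_0^tF_nu_n\to\int_0^tFu$ uniformly in $t$. So $\mathcal T$ maps $\mathbb X$ into itself. Since
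\[\int_0^te^{-\lambda(t-t')}|u(t')|\,dt'\le\|u\|/\sqrt{2\lambda},\]
$\mathcal T$ is a $\frac12$-contraction in the supremum norm with weight $e^{-\lambda t}$, for a large $\lambda=\lambda(R)$. This gives existence and uniqueness.

The map $\mathcal T$ is built from bounded linear and bilinear maps and from superpositions with functions whose derivatives are bounded. Thus it is smooth in $(\mathbf x,u_*,\tau,\mu)$, with bounded derivatives of each order. By the implicit function theorem, the fixed point is smooth in $(u_*,\tau,\mu)$ with bounded derivatives. The same holds for the terminal payoff $\mathcal G(\theta,\tau,\mu,v)$ of the tagged agent with data $\theta$. When $\tau\delta_\theta+\mu$ is a probability, uniqueness gives
\[G(\theta;\tau\delta_\theta+\mu,v)=\mathcal G(\theta,\tau,\mu,v).\]

(a) If $\mathbf x,\mathbf x'$ are the fixed points of two such maps, then $\|\mathbf x-\mathbf x'\|\le2\|\mathcal T(\mathbf x)-\mathcal T'(\mathbf x)\|$. The integral $\int\Phi(X_\theta(\cdot))\mu(d\theta)$ has a continuous integrand on a compact set. It is therefore norm continuous under narrow convergence of positive measures $\mu$, and so is the fixed point.

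If only $v$ is changed, the components of $\mathcal T(\mathbf x)-\mathcal T'(\mathbf x)$ have the form $\int_0^tF(v-v')$. Here $F$ is $f_{II}$ or $g$ along the motion, so its supremum and its total variation are at most $C$. Integration by parts bounds these components by $C\dd(v,v')$. Together with the bound on the derivative in $\mu$, this proves (a).

(b) The derivatives are bounded by the above. For unit vectors $h,h'$ and $0<t\le1$, suppressing the other arguments, we have
\[\langle\nabla^2G(u)h,h'\rangle=t^{-2}[G(u+th+th')-G(u+th)-G(u+th')+G(u)]+O(t).\]
By (a) with $R+2$ in place of $R$, the left side is a uniform limit of continuous functions. The gradient is treated in the same way.

Now fix $t$ so that the remainder is below $\eta/2$. Let $P_n$ be projections of finite rank increasing to $I$. As $n\to\infty$, the shifts $th'$ with $P_nh'=0$ become uniformly small in the weak metric. By uniform continuity of $G$, the square bracket tends to zero uniformly over such $h'$. So $P=P_n$ works for large $n$.

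(c) We have $G_N=\E\,\mathcal G(\theta,1/N,\mu_N,v)$ with $\mu_N=\frac1N\sum_{i\ge2}\delta_{\theta_i}$. Replacing the weight $1/N$ by $0$ changes this function and its first two derivatives by $O(1/N)$.

Let $\Psi(\mu)$ be a derivative of $\mathcal G(\theta,0,\mu,v)$ in $u$, of order at most two, along fixed unit vectors. The derivative of $\mathcal T$ in the direction of a measure $\nu$ depends on $\nu$ only through the Bochner integral $\int\Phi(X_{\theta'}(\cdot))\nu(d\theta')$. Hence $\partial_\mu\mathcal G\,\nu=\int\partial_\mu\mathcal G\,\delta_{\theta'}\,\nu(d\theta')$. Differentiating in $u$, we get
\[\Psi'(\mu)\nu=\int\Psi'(\mu)\delta_{\theta'}\,\nu(d\theta').\]
Replace the atoms $\delta_{\theta_i}$ in $\mu_N$ by $\alpha$, one at a time. Each step changes $\Psi$ by
\[N^{-1}\Psi'(\mu)(\alpha-\delta_{\theta_i})+O(N^{-2}),\]
where $\mu$ is independent of $\theta_i$. The first term has mean zero. Thus $\E\Psi(\mu_N)=\Psi(\frac{N-1}N\alpha)+O(1/N)=\Psi(\alpha)+O(1/N)$.
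\end{proof}

\section{Necessary conditions}\label{s:nec}

In this section we fix $D$ and consider arbitrary strategies of the leader together with $\delta_N$-equilibria, where $\delta_N=O(N^{-1/2})$. The index $N$ may run over a subsequence. The radius $R$ is given by \eqref{bound}.

\subsection{Action of the controls of the major agent}

\begin{lemma}\label{l:chain}
Let $F_1,\dots,F_N:\V\to\R$ have suprema and Lipschitz constants at most $C_0$. Let $Y_1,\dots,Y_N$ be independent and centered, with $\E Y_i^2\le b^2$. Then, for $v_0\in\V$ and $\eta>0$,
\begin{align*}
\Big\|\sup_{\dd(v,v_0)\le\eta}\Big|\sum_i(F_i(v)-F_i(v_0))Y_i\Big|\Big\|_{L^2}&\le Cb\sqrt{\eta N},\\
\Big\|\sup_{v\in\V}\Big|\sum_iF_i(v)Y_i\Big|\Big\|_{L^2}&\le Cb\sqrt N .
\end{align*}
\end{lemma}

\begin{proof}
By symmetrization, at the cost of a factor $2$ we may multiply the $Y_i$ by independent random signs. Given the $Y_i$, the resulting process is subgaussian for the metric $C(\sum Y_i^2)^{1/2}\dd$. Dudley's inequality \cite[Corollary 2.2.5]{VW} bounds the conditional $L^2$ norm of its oscillation on the ball by
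\[C\Big(\sum Y_i^2\Big)^{1/2}\int_0^{2\eta}t^{-1/2}dt.\]
This gives the first estimate. For the second, take $\eta$ at least the diameter of $\V$ and add the term at $v_0$.
\end{proof}

\subsection{Key estimate}

For a bounded Borel function $\phi\ge0$ on $\Theta_R$ and $h\in\U$, put
\[\Gamma_N(\phi,h)=\E\int\phi(\theta)\,[j(x_0,u+h;\alpha^N,v)-j(x_0,u;\alpha^N,v)]\,\alpha^N(d\theta).\]
This is the average gain from the shift $h$ if neither the leader nor the population reacts. Also put
\[F_i(v)=G(x_{0,i},u_i+h;\alpha^N,v),\qquad \Lambda_i(h)=\exp\Big(\frac1{\eps_N}\int_0^Th\,dW_i-\frac{\|h\|^2}{2\eps_N^2}\Big).\]

\begin{lemma}\label{l:key}
With $C$ depending on bounds for $\phi$ and $\|h\|$,
\begin{equation}\label{key}
\Gamma_N(\phi,h)\le\frac1N\E\sum_i\phi(\theta_i)(\Pi-F_i(v))(\Lambda_i(h)-1)+C\Big(\delta_N+\frac1N\Big).
\end{equation}
Moreover,
\begin{enumerate}
\item[(a)] $\Gamma_N(\phi,h)\le CN^{-1/2}$ whenever $\|h\|\le\eps_N$;
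\item[(b)] $\limsup\Gamma_N(\phi,h)\le0$ for every fixed $h$ with $\|h\|<\liminf r_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let agent $i$ use $u_i+h$ in place of $u_i$. The leader notices this only through $Z_i$. By the Cameron--Martin formula, we may keep the equilibrium values of $(v,\Pi)$ and insert the density $\Lambda_i=\Lambda_i(h)$. The empirical measure changes by at most $2/N$ in total variation. By Lemma~\ref{l:stab}(a), the expected payoff of the deviation, weighted by $\phi(\theta_i)$, is therefore
\[\E\,\phi(\theta_i)\big[(F_i(v)-\Pi)\Lambda_i-\tfrac12\|u_i+h\|^2\big]+O(1/N).\]
It does not exceed $\E\,\phi(\theta_i)[j(\theta_i;\alpha^N,v)-\Pi]+C\delta_N$. Writing $\Lambda_i=1+(\Lambda_i-1)$ and averaging over $i$, we obtain \eqref{key}.

Let $Y_i$ be centered functions of $W_i$ with $\E Y_i^2\le b^2$. Given $\theta_1,\dots,\theta_N$, the functions $\phi(\theta_i)F_i$ satisfy the assumptions of Lemma~\ref{l:chain}. Since $0\le\Pi\le D$, we get
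\begin{equation}\label{mult}
\frac1N\E\Big|\sum_i\phi(\theta_i)(\Pi-F_i(v))Y_i\Big|\le\frac{Cb}{\sqrt N}.
\end{equation}
If $\|h\|\le\eps_N$, then $\E(\Lambda_i-1)^2\le e-1$, and (a) follows.

For (b), put $\lambda=\|h\|/\eps_N$. There is $c>0$ such that $\lambda^2/2\le(1-2c)\log N$ for large $N$. Let $\Lambda_i'=\min\{\Lambda_i,N^{1-c}\}$. Then $\E(\Lambda_i')^2\le N^{1-c}$. Changing the measure by $\Lambda_i$, we also have, with a scalar $\xi$,
\[\E(\Lambda_i-\Lambda_i')\le\Prob\big(\lambda\xi+\lambda^2/2>(1-c)\log N\big)\le\Prob\big(\xi>c\sqrt{(\log N)/2}\big)\to0.\]
Apply \eqref{mult} to $Y_i=\Lambda_i'-\E\Lambda_i'$. The first term on the right of \eqref{key} is then at most $CN^{-c/2}+C\E(\Lambda_1-\Lambda_1')$, which tends to zero.
\end{proof}

The truncation in (b) is familiar from importance sampling \cite{CD}. The scale $\sqrt{2\log N}$ is the classical one for detecting a single shifted Gaussian among $N$.

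\subsection{Passage to the limit}

\begin{proposition}\label{p:nec}
Let the outcomes converge to $(\alpha,\rho)$. Then $(\alpha,\rho)\in\mathcal O_r$ with $r=\liminf r_N$. If $s\in\{1,2\}$ and $\eps_N^s\sqrt N\to\infty$, then also $(\alpha,\rho)\in\mathcal S_s$.
\end{proposition}

\begin{proof}
Clearly $(\alpha,\rho)\in\mathcal S_0$. Let $\phi\ge0$ be continuous. The difference $\|u+h\|^2-\|u\|^2$ is weakly continuous in $u$. So \eqref{conv} and Lemma~\ref{l:key}(b) give
\[\int\phi(\theta)[J(x_0,u+h)-J(x_0,u)]\,\alpha(d\theta)\le0\quad\text{for }\|h\|<r.\]
The bracket is continuous in $\theta$, hence nonpositive on $\supp\alpha$. Continuity in $h$ extends this to $\|h\|\le r$.

Now let $\|h\|=1$ and $t_N=\min\{\eps_N,1/\log N\}$. Then $t_N\to0$ and $t_N^s\sqrt N\to\infty$. By Lemma~\ref{l:stab}(b), \eqref{conv} and Lemma~\ref{l:key}(a),
\[\int\phi\,\langle\nabla J,h\rangle\,d\alpha=\lim t_N^{-1}\Gamma_N(\phi,t_Nh)\le0.\]
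Since $\phi$ and $h$ are arbitrary, $\nabla J=0$ on $\supp\alpha$. If $s=2$, we also have
\[\int\phi\,\langle\nabla^2J\,h,h\rangle\,d\alpha=\lim t_N^{-2}\big[\Gamma_N(\phi,t_Nh)+\Gamma_N(\phi,-t_Nh)\big]\le0.\]
Hence $\nabla^2J\le0$ on $\supp\alpha$.
\end{proof}

\section{Construction of exact equilibria}\label{s:con}

\subsection{Reduction to a finite-dimensional incentive}\label{ss:red}

Fix $(\alpha,\rho)\in\mathcal S_0$ with $\alpha\in\mathcal P(\Theta_R)$. By disintegration there is a Borel function $a$ such that $\theta_i=(x_{0,i},a(x_{0,i},\omega_i))$ has law $\alpha$. The leader recommends the control $a(x_{0,i},\omega_i)$ to agent $i$ and draws $v$ from $\rho$ independently of everything else. If the agents obey, the outcome equals $(\alpha,\rho)$. It remains to choose a penalty that makes obedience optimal.

When the others obey, the expected payoff of an agent before the penalty is
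\[J_N(\theta)=\int G_N(\theta;\alpha,v)\rho(dv)-\tfrac12\|u\|^2.\]
For $\theta=(x_0,u)\in\supp\alpha$, put
\[I_N(h)=J_N(x_0,u+h)-J_N(x_0,u),\qquad p=\nabla J_N(\theta),\qquad B=\nabla^2J(\theta).\]
Since $\sigma_F$ is bounded, there is $R_1$, independent of $N$ and $\theta$, such that $I_N(h)\le-1$ for $\|h\|>R_1$.

Fix $\eta\in(0,1/4]$. By Lemma~\ref{l:stab}(b),(c), there is a projection $P$ of finite rank such that, for large $N$,
\begin{equation}\label{compact}
\|(I-P)(\nabla^2J+I)\|\le\eta,\qquad\|(I-P)(\nabla^2J_N+I)\|\le\eta\qquad\text{on }\Theta_{R+R_1}.
\end{equation}
In particular, $B$ is negative definite on $\ker P$, so $\operatorname{rank}B_+\le\operatorname{rank}P$. Let $S\subset\U$ be the span of $p$ and the ranges of $P$ and $B_+$, and let $Q$ be the orthogonal projection onto $S$. These objects are Borel in $\theta$, and $\dim S\le n:=2\operatorname{rank}P+1$. For $z\in S$ define
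\[\psi(z)=\sup\big\{I_N(h):\ Qh=\eps_Nz,\ \|h\|\le R_1,\ \|h\|\le(1+3\eta)\eps_N|z|\big\},\]
with $\sup\emptyset=-\infty$. Lemma~\ref{l:stab}(c) gives
\begin{equation}\label{psiM}
\psi\le M+C/N.
\end{equation}

Take a Borel choice of an orthonormal basis $(e_\iota)$ of $S$. The \emph{record} of agent $i$ is the pair $(\theta_i,\zeta_i)$, where $\theta_i=(x_0,u)$ contains the recommended control and
\[\zeta_i=\frac1{\eps_N}\sum_\iota\Big(\int_0^Te_\iota\,dZ_i-\langle e_\iota,u\rangle\Big)e_\iota .\]
Expanding $e_\iota$ in a fixed basis of smooth functions makes these integrals Borel functions of the observations. If the agent uses $u+h$, then $\zeta_i=Qh/\eps_N+\xi$.

Let $w(\theta,\zeta)$ be a bounded Borel function. We say that a function $\Pi$ of the $N$ records \emph{delivers} $w$ if the following holds for each $i$. When the $i$-th record is fixed at any value $(\theta,\zeta)$ and the other agents obey, the expectation of $\Pi$ equals $w(\theta,\zeta)$ plus a constant.

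\begin{lemma}\label{l:red}
Suppose that $\Pi$ delivers $w$ and that $\HH w(\theta,\cdot)\ge\max\{\psi,-1\}$ for every $\theta\in\supp\alpha$. Then obedience is an exact equilibrium.
\end{lemma}

\begin{proof}
The deviation $h$ raises the expected penalty by $\HH w(Qh/\eps_N)$. This settles the case $\|h\|>R_1$. For $\|h\|\le R_1$ it is enough to show that $I_N(h)\le\psi(Qh/\eps_N)$.

Write $h=Qh+h'$. If $\|h'\|\le3\eta\|Qh\|$, the inequality holds by the definition of $\psi$. Otherwise, use that $h'$ is orthogonal to $p$, to $Qh$ and to the range of $P$. Taylor's formula and \eqref{compact} give
\[I_N(h)-I_N(Qh)\le\eta\|Qh\|\|h'\|-\tfrac12(1-\eta)\|h'\|^2\le0.\]
Finally, $I_N(Qh)\le\psi(Qh/\eps_N)$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proposition}\label{p:suf}
Let $(\alpha,\rho)\in\mathcal S_0$ satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] For some integer $s\ge1$, the sequence $\eps_N^s\sqrt N$ is bounded, and $J(x_0,u+h)-J(x_0,u)\le C\|h\|^s$ for all $\theta\in\supp\alpha$ and $h\in\U$.
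\item[(b)] $(\alpha,\rho)\in\mathcal O_r$, where $r=\infty$ or $r>\limsup r_N$.
\end{enumerate}
Then $(\alpha,\rho)\in\mathcal L$. In case (b), and in case (a) with $\eps_N^s\sqrt N\to0$, the pair lies in $\mathcal L_D$ for every $D>M$, and one can arrange that $\E\Pi\to0$.
\end{proposition}

\begin{proof}
Take $M<M_1<M_2$. We check the assumptions of Lemma~\ref{l:A}, uniformly in $\theta$. By \eqref{psiM}, $\psi\le M_1$ for large $N$. With $\gamma=\eps_Np$, we need
\begin{equation}\label{local}
|\gamma|\le b_N,\qquad \psi(z)\le\langle\gamma,z\rangle+b_N(|z|^2+|z|^q)\quad\text{for }|z|\le\ell_N.
\end{equation}
The vectors $h$ in the definition of $\psi(z)$ satisfy $\langle p,h\rangle=\langle\gamma,z\rangle$ and $\|h\|\le2\eps_N|z|$.

In case (a) with $s=1$, we have $\|p\|\le C$ and $I_N(h)\le\langle p,h\rangle+C\|h\|^2$. So \eqref{local} holds with $b_N=C\eps_N$, $q=2$ and $\ell_N=\infty$.

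In the other cases $\nabla J(\theta)=0$, so $p=\nabla(J_N-J)(\theta)$. Lemma~\ref{l:stab}(c) gives, for $\|h\|\le R_1$,
\begin{equation}\label{IN}
\|p\|\le\frac CN,\qquad I_N(h)\le J(x_0,u+h)-J(x_0,u)+\langle p,h\rangle+\frac CN\|h\|^2.
\end{equation}
In case (a) with $s\ge2$, take $b_N=C(\eps_N^s+1/N)$, $q=s$ and $\ell_N=\infty$. In case (b) with $r=\infty$, take $b_N=C/N$, $q=2$ and $\ell_N=\infty$.

In case (b) with $r<\infty$, choose $\eta$ in Section~\ref{ss:red} so small that $r/(1+3\eta)>\limsup r_N$. Take $q=2$ and
\[\ell_N=\frac r{(1+3\eta)\eps_N},\qquad b_N=\frac CN+\Prob(|\xi|>\ell_N-\varrho)^{1/2}.\]
Here $\xi$ is $n$-dimensional and $\varrho$ is the constant of Lemma~\ref{l:A}. For some $c>0$ and large $N$ we have $\ell_N\ge(1+c)\sqrt{2\log N}$. Hence $b_N\sqrt N\to0$.

In every case Lemma~\ref{l:A} gives a Borel function $w$ such that, for each $\theta$,
\[\HH w\ge\psi,\qquad -Cb_N\le w\le M_2,\qquad \E w(\theta,\xi)^2\le Cb_N^2.\]
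The last two bounds imply $\HH w\ge-Cb_N\ge-1$ for large $N$. For any $\tau\in(0,1/2]$, Lemma~\ref{l:B} provides a penalty that delivers $w$ and satisfies
\[0\le\Pi\le\frac{M_2+Cb_N}{1-\tau}+Cb_N\sqrt{N/\tau},\qquad \E\Pi\le Cb_N\sqrt{N/\tau}.\]
By Lemma~\ref{l:red}, obedience is an exact equilibrium. The sequence $b_N\sqrt N$ is bounded, so the penalties are uniformly bounded. In the cases named in the last claim, $b_N\sqrt N\to0$. It then suffices to choose $M_1$, $M_2$ and $\tau$ with $M_2/(1-\tau)<D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
All upper bounds on $\mathcal L$, including the last assertion, follow from Proposition~\ref{p:nec}. For $s=1,2,3$, each pair in $\mathcal S_{s-1}$ satisfies the inequality of Proposition~\ref{p:suf}(a). This follows from Taylor's formula for $\|h\|\le1$ and from $M<\infty$ for $\|h\|\ge1$. Thus (i)--(iii) hold. The lower bounds in (iv) and (v) follow from Proposition~\ref{p:suf}(b), since $M=0$ on $\mathcal O_\infty$.
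\end{proof}

\section{Critical noise levels}\label{s:crit}

Here we prove Theorem~\ref{t:crit}. The constant $1/\sqrt{2\pi}$ has the same origin as in the extremal property of the majority function \cite[Chapter 2]{OD}.

\subsection{Necessity}

Suppose that $(\alpha,\delta_{v_0})\in\mathcal L_D$. Take $\lambda>0$, finitely many vectors $h_\iota\in\U$, and continuous functions $\phi_\iota\ge0$. Sum the inequalities \eqref{key}, with $\delta_N=0$, over the pairs $(\phi_\iota,\lambda\eps_Nh_\iota)$, and multiply by $\sqrt N$.

The terms containing $F_i(v)$ would have mean zero if $v$ were replaced by $v_0$. By Lemma~\ref{l:chain} and the Cauchy--Schwarz inequality, this replacement costs at most
\[C\sqrt\eta+C\,\Prob(\dd(v,v_0)>\eta)^{1/2}\]
for any $\eta>0$. Hence these terms tend to zero.

The terms containing $\Pi$ add up to $\E[\Pi N^{-1/2}\sum_iY_i]$, where
\[Y_i=\sum_\iota\phi_\iota(\theta_i)\big(\Lambda_i(\lambda\eps_Nh_\iota)-1\big).\]
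This is at most $D\,\E(N^{-1/2}\sum_iY_i)_+$. The $Y_i$ are independent and centered, and their third absolute moments are bounded. Their average variance tends to
\[\varsigma_\lambda^2=\int\sum_{\iota,\iota'}\phi_\iota\phi_{\iota'}\big(e^{\lambda^2\langle h_\iota,h_{\iota'}\rangle}-1\big)d\alpha.\]
The central limit theorem now yields
\begin{equation}\label{clt}
\limsup\sqrt N\sum_\iota\Gamma_N(\phi_\iota,\lambda\eps_Nh_\iota)\le D\varsigma_\lambda/\sqrt{2\pi}.
\end{equation}

Let $s=1$ and $A=\sum\phi_\iota h_\iota$. The left side of \eqref{clt} equals $\kappa\lambda\int\langle\nabla J,A\rangle d\alpha$. As $\lambda\to0$, we have $\varsigma_\lambda^2/\lambda^2\to\int\|A\|^2d\alpha$. Such functions $A$ are dense in $L^2(\alpha;\U)$. Letting $A\to\nabla J$, we obtain $\kappa\Delta_1\le D/\sqrt{2\pi}$.

Let $s=2$. Use both $h_\iota$ and $-h_\iota$, each with weight $\phi_\iota$, and put $A=\sum\phi_\iota\,h_\iota\otimes h_\iota$. The left side of \eqref{clt} equals $\kappa\lambda^2\int\operatorname{tr}(A\nabla^2J)d\alpha$. As $\lambda\to0$, we have $\varsigma_\lambda^2/\lambda^4\to2\int\|A\|_{HS}^2d\alpha$. The operators $(\nabla^2J)_+$ have bounded rank and norm. They can therefore be approximated by such $A$ in the mean square of the trace norm. This gives $2\kappa\Delta_2^2\le2D\Delta_2/\sqrt{2\pi}$, that is, $\kappa\Delta_2\le D/\sqrt{2\pi}$.

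\subsection{Sufficiency}

Put $\varsigma=\kappa\Delta_s$. Choose $D'<D$ and $M_1,M_2$ so that
\[\varsigma<D'/\sqrt{2\pi},\qquad M<M_1<M_2<D'/2.\]
We use the notation of Section~\ref{ss:red} with $\eta=1/4$. Let $L\ge1$ be a truncation level. Constants $C$ do not depend on $L$. We write $o_*$ for quantities that tend to zero when first $N\to\infty$ and then $L\to\infty$.

\emph{Step 1: the incentive.} Put $\mathcal Q(z)=\langle p,z\rangle$ if $s=1$, and $\mathcal Q(z)=\frac12\langle B_+z,z\rangle$ if $s=2$. Then $\HH\mathcal Q=\mathcal Q$ and $\int\operatorname{Var}\mathcal Q(\xi)\,d\alpha\to\Delta_s^2$. Taylor's formula, together with \eqref{IN} when $s=2$, gives
\[\psi(z)\le\eps_N^s\mathcal Q(z)+\langle\gamma',z\rangle+o(N^{-1/2})(|z|^2+|z|^3),\qquad|\gamma'|\le C/N.\]
Here we used that $p$ and the range of $B_+$ lie in $S$. Define
\[w_0(\zeta)=\eps_N^s\big(\mathcal Q(\zeta)1_{|\zeta|\le L}-\E\,\mathcal Q(\xi)1_{|\xi|\le L}\big).\]
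Then $|w_0|\le CL^2N^{-1/2}$ and $N\E w_0^2=\varsigma^2+o_*$, the expectation being over the record of an obedient agent.

The discarded part of $\mathcal Q$ is at most $C|\zeta|^3/L$ in modulus. Differentiating the Gaussian density, we see that its Gaussian average at $z$ has first and second derivatives bounded by $C(1+|z|^3)/L$. Hence, for large $N$, the function $\psi-\HH w_0$ satisfies the assumptions of Lemma~\ref{l:A} with $q=5$, $\ell=\infty$ and $b=C/(L\sqrt N)$. We obtain $w_1$ with
\[\HH(w_0+w_1)\ge\max\{\psi,-1\},\qquad -CN^{-1/2}\le w_1\le M_2,\qquad N\E w_1^2\le C/L^2.\]

\emph{Step 2: the penalty.} Let $\chi$ be the distribution function of the centered normal law with variance $(D')^2/(2\pi)-\varsigma^2>0$. For a scalar $\xi$,
\[\E\chi(\varsigma\xi)=1/2,\qquad \E\chi'(\varsigma\xi)=1/D'.\]
Put $\nu=(2/D')\,w_11_{w_1>L^{-1/2}}$. Then $0\le\nu\le1$, and Chebyshev's inequality gives $N\Prob(\nu\ne0)\le C/L$. Let the index $i$ denote evaluation at the $i$-th record. Define
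\[\Pi_0=D'-D'\Big(1-\chi\Big(\sum_iw_{0,i}\Big)\Big)\prod_i(1-\nu_i)\in[0,D'].\]
This is a smoothed majority vote combined with an alarm for large deviations. With one record fixed, the expectation of $\Pi_0$ is $D'-D'(1-\nu)F(w_0)$, where
\[F(t)=\E\Big[\Big(1-\chi\Big(t+\sum_{i\ge2}w_{0,i}\Big)\Big)\prod_{i\ge2}(1-\nu_i)\Big].\]
The product equals $1$ outside an event of probability at most $C/L$. By the central limit theorem, $F(0)=\frac12+o_*$ and $F'(0)=-1/D'+o_*$. Also $|F'|+|F''|\le C$. So $\Pi_0$ delivers a function of the form
\[\tilde w=(1+o_*)w_0+(1+o_*)\,w_11_{w_1>L^{-1/2}}+O(w_0^2+\nu|w_0|).\]

The bounds of Step 1 show that $e=w_0+w_1-\tilde w$ satisfies $\sup|e|=o_*$ and $N\E e^2=o_*$. Fix a large $L$. For large $N$, Lemma~\ref{l:B} gives a penalty $\Pi_1\in[0,D-D']$ that delivers $e$. Then $\Pi_0+\Pi_1\in[0,D]$ delivers $w_0+w_1$, and Lemma~\ref{l:red} completes the proof. \qed

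\section{Stackelberg values and an example}\label{s:val}

As in \cite{Av}, ties are resolved in favor of the leader. Let $\Val_N(D)$ be the supremum of $\E\Sigma_L(\alpha^N,v)$ over strategies with penalty bound $D$ and their exact equilibria. For $\mathcal S\subset\mathcal S_0$ put
\[\Val(\mathcal S)=\sup_{(\alpha,\rho)\in\mathcal S}\int\Sigma_L(\alpha,v)\rho(dv).\]

\begin{corollary}
In cases (i), (ii), (iii) of Theorem~\ref{t:main}, with $s=0,1,2$ respectively,
\[\lim_{D\to\infty}\liminf_{N\to\infty}\Val_N(D)=\lim_{D\to\infty}\limsup_{N\to\infty}\Val_N(D)=\Val(\mathcal S_s).\]
In case (v), $\Val_N(D)\to\Val(\mathcal O_\infty)$ for every $D>0$.
\end{corollary}

\begin{proof}
By \eqref{conv} and Lemma~\ref{l:stab}(a), the leader's payoffs converge whenever the outcomes do. This gives $\liminf\Val_N(D)\ge\Val(\mathcal L_D)$. For the upper bound, take nearly optimal equilibria along a subsequence that realizes the upper limit. Extract convergent outcomes and apply the last assertion of Theorem~\ref{t:main}.
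\end{proof}

Here $\Val(\mathcal S_0)$ is the value of the mean field type control problem in which the leader commands all agents. The number $\Val(\mathcal O_\infty)$ is the value of the Stackelberg mean field game with a randomizing leader.

We finish with a single game that has infinitely many transitions. Let $d=k=T=1$, $m_0=\delta_0$ and $\dot x=u$. Put
\[\sigma_F(x)=\tfrac12x^2\chi_0(x)+\sum_{s\ge1}c_s\chi_s(x)(x-1/s)^s.\]
The functions $\chi_s$ are smooth with compact supports, and $\chi_0=1$ on $[-2,2]$. For $s\ge1$ their supports are disjoint, and $\chi_s=1$ near $1/s$. The numbers $c_s>0$ decrease so fast that the series converges uniformly with all derivatives. Let $\alpha_s$ be the Dirac measure at the initial state $0$ and the constant control $1/s$. The major agent does not affect the minor agents here, so $\rho$ is arbitrary.

\begin{proposition}\label{p:ex}
For each integer $s\ge1$, $(\alpha_s,\rho)\in\mathcal L$ if and only if $\eps_N=O(N^{-1/(2s)})$.
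\end{proposition}

\begin{proof}
Put $\bar u=\int_0^1u$. For $\bar u$ near $1/s$,
\[J(0,u)=c_s(\bar u-1/s)^s-\tfrac12\|u-\bar u\|^2.\]
Since $J$ is bounded above, Proposition~\ref{p:suf}(a) gives sufficiency.

Conversely, let $\eps_N^s\sqrt N\to\infty$ along a subsequence. Consider exact equilibria with any fixed $D$, and put $t_N=\min\{\eps_N,1/\log N\}$. For every real $z$ and $t>0$,
\[\max_\pm\,[(z\pm t)^s-z^s]\ge(t/2)^s.\]
Let $O=\{\theta:|\bar u-1/s|<c\}$ with a small $c>0$. For large $N$, at each point of $O$ one of the constant shifts $\pm t_N$ raises $J$ by at least $c_s(t_N/2)^s$. Apply Lemma~\ref{l:key}(a) to the indicators of the two corresponding subsets of $O$. We get
\[\E\alpha^N(O)\le C/(t_N^s\sqrt N)\to0.\]
The set $O$ is open and $\alpha_s(O)=1$, so the outcomes cannot converge to $(\alpha_s,\rho)$.
\end{proof}

\appendix

\section{Gaussian majorants}

\begin{lemma}\label{l:A}
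Given $n\ge1$, $q\ge2$ and $0<M_1<M_2$, there are constants $\varrho$ and $C$ with the following property. Let $\dim S\le n$, $0<b\le1/C$, $\gamma\in S$ and $|\gamma|\le b$. Let $\ell\in[1,\infty]$ satisfy $\Prob(|\xi|>\ell-\varrho)\le b^2$. Suppose that $\psi\le M_1$ on $S$ and
\[\psi(z)\le\langle\gamma,z\rangle+b(|z|^2+|z|^q)\quad\text{for }|z|\le\ell.\]
Then there is a function $w$ with
\[\HH w\ge\psi,\qquad-Cb\le w\le M_2,\qquad\E w(\xi)^2\le Cb^2.\]
It does not depend on $\psi$ and is jointly Borel in $\gamma$ and its argument.
\end{lemma}

\begin{proof}
Fix $M_1<M_3<M_4<M_2$. Choose $\varrho$ with $\Prob(|\xi|\le\varrho)\ge M_3/M_4$ in all dimensions up to $n$. Define the nondecreasing function
\[\beta(t)=\begin{cases}\min\{M_3,\,2b(t^2+t^q)\},&t\le\ell,\\ M_3,&t>\ell.\end{cases}\]
We take $w=w^{(1)}+w^{(2)}+w^{(3)}$, where
\begin{gather*}
w^{(1)}(\zeta)=e^{1/2}|\gamma|\sin\langle\gamma/|\gamma|,\zeta\rangle,\qquad w^{(2)}(\zeta)=\frac{M_4}{M_3}\beta(|\zeta|+\varrho),\\
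w^{(3)}(\zeta)=C_2b\,(1-e^{-|\zeta|^2/2}).
\end{gather*}
Here $w^{(1)}=0$ if $\gamma=0$, and $C_2$ is chosen below.

We have $\HH w^{(1)}(z)=|\gamma|\sin\langle\gamma/|\gamma|,z\rangle$ and $|t-\sin t|\le t^2/2$. So, for $b\le M_3-M_1$,
\[\psi(z)-\HH w^{(1)}(z)\le\beta(|z|).\]

The assumption on $\ell$ gives $\E w^{(2)}(\xi)^2\le C_1^2b^2$. On the event $|\xi|\le\varrho$ we have $|z+\xi|+\varrho\ge|z|$. Hence
\[\HH w^{(2)}(z)\ge\beta(|z|)-C_1b.\]
Anderson's inequality \cite{And} states that a shift does not increase the Gaussian measure of a centered ball. Since $w^{(2)}$ is a nondecreasing function of $|\zeta|$, it gives $\HH w^{(2)}\ge0$ as well.

Finally, for a large $C_2$,
\[\HH w^{(3)}(z)=C_2b\,2^{-\dim S/2}(1-e^{-|z|^2/4})\ge(C_1+4)\,b\min\{|z|^2,1\}.\]
For $|z|\le1$ we have $\beta(|z|)\le4b|z|^2$ and use $\HH w^{(2)}\ge0$. For $|z|\ge1$ we use the other bound on $\HH w^{(2)}$. In both cases $\HH(w^{(2)}+w^{(3)})(z)\ge\beta(|z|)$. Thus $\HH w\ge\psi$. The remaining bounds follow from $0\le w^{(2)}\le M_4$ and $|w^{(1)}|+|w^{(3)}|\le(2+C_2)b$, provided $b$ is small.
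\end{proof}

\section{A common penalty with prescribed incentives}

The next lemma is related to the classical fact, dual to Khintchine's inequality, that a square summable sequence is the sequence of Rademacher coefficients of a bounded function.

\begin{lemma}\label{l:B}
Let $\zeta_1,\dots,\zeta_N$ be independent and identically distributed in a measurable space, and let $w$ be bounded and measurable. Put $\bar w=\E w(\zeta_1)$. Let $\tau\in(0,1/2]$, and let $A>0$ satisfy $\tau A^2\ge2N\operatorname{Var}w(\zeta_1)$. Then there is a measurable function $\Pi$ of $N$ arguments such that
\[0\le\Pi\le\frac{\osc w}{1-\tau}+2A,\qquad \E\Pi=A+\frac{\bar w-\inf w}{1-\tau},\]
and, for every $i$ and every $\zeta$,
\[\E\,\Pi(\zeta_1,\dots,\zeta_{i-1},\zeta,\zeta_{i+1},\dots,\zeta_N)=\E\Pi+w(\zeta)-\bar w.\]
\end{lemma}

\begin{proof}
Put $Y_0=0$ and define recursively
\[p_i=\Prob(|Y_{i-1}|\le A),\qquad Y_i=Y_{i-1}+\frac{w(\zeta_i)-\bar w}{p_i}\,1_{|Y_{i-1}|\le A}.\]
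We claim that $p_i\ge1-\tau$ for all $i$. This holds for $i=1$. If it holds up to $i$, orthogonality of the increments gives
\[\E Y_i^2=\sum_{i'\le i}\frac{\operatorname{Var}w(\zeta_1)}{p_{i'}}\le\tau A^2.\]
Chebyshev's inequality then gives $p_{i+1}\ge1-\tau$.

The sequence stops once it leaves $[-A,A]$. Therefore, for all values of the arguments,
\[-A-\frac{\bar w-\inf w}{1-\tau}\le Y_N\le A+\frac{\sup w-\bar w}{1-\tau}.\]
Let $\Pi$ be $Y_N$ minus this lower bound. The first two assertions follow, since $\E Y_N=0$.

Now fix $\zeta_i=\zeta$. The increments before the $i$-th do not involve $\zeta$ and have mean zero. Each later increment has mean zero given the preceding variables. The $i$-th increment has mean $w(\zeta)-\bar w$ by the choice of $p_i$. This proves the last assertion.
\end{proof}

\end{document}
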